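# Tracking Sparse Signals from One Measurement per Step, and the $K$ versus $K^2$ Cost of Black-Box Dynamics

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sparse dynamic filters combine sparsity with a dynamics model in order to save measurements, yet their known error bounds for general dynamics need a restricted isometry at every time step. We study a $K$-sparse state in $\mathbb R^N$ with Lipschitz dynamics and bounded innovations, observed through $M\ge1$ fresh noisy Gaussian measurements per step. The filter may evaluate the dynamics $Q\ge37N$ times per step. Let $d=K\log(eN/K)$ and $D=\min\{N,\,d+d^2/\log Q\}$. For $M\le d$ and Lipschitz constants up to $e^{cM/D}$, we construct a filter with constant noise gain whose convergence time and innovation gain are $O(D/M)$. We prove, without any complexity conjecture, that both quantities are worst-case optimal up to constants among filters with constant noise gain, in two regimes. The first is $K\le N^{1/2-\delta}$, with $M$ and $\log Q$ below a small multiple of $d$. There, polynomially many evaluations give $D\asymp K^2\log N$, while exponentially many evaluations, or linear dynamics, permit $K\log N$. The second is $\sqrt{N\log Q}\le K\le cN$ with $M\le cK$. There, sparsity is worth only a constant factor.**

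***Index Terms*—sparse signals, dynamic filtering, convergence, query complexity**

## I. Introduction

Many signals that must be estimated causally have two kinds of structure. The first is a model of their evolution,

$$x_n=f_n(x_{n-1})+\nu_n, \tag{1}$$

where $f_n:\mathbb R^N\to\mathbb R^N$ is available to the estimator and the innovation $\nu_n$ is not. The state is seen through $M$ linear measurements,

$$y_n=\Phi_nx_n+\epsilon_n. \tag{2}$$

The second is sparsity: each $x_n$ has at most $K$ nonzero coefficients in a known orthonormal basis, which we take to be the standard one. Sparsity alone permits recovery when $M$ is a large enough multiple of

$$d=K\log(eN/K).$$

Charles and Rozell [1] analyzed an algorithm that uses both structures, basis pursuit de-noising with dynamic filtering (BPDN-DF). For arbitrary Lipschitz dynamics they obtained a stability condition, a linear convergence rate and a steady-state error bound. Their theorem assumes that each frame is already recoverable on its own, and they noted that their fitted bound is smallest when the dynamics are ignored. The question behind the algorithm therefore remained: how much can the two structures achieve together when single frames cannot be recovered?

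We show that the answer depends on a third resource, the number $Q$ of times per step that the filter can run the dynamics model. For independent Gaussian measurements, the stability margin, convergence time and steady-state error are governed by one effective dimension,

$$D=\min\Big\{N,\ d+\frac{d^2}{\log Q}\Big\}. \tag{3}$$

We give a filter that attains this dimension for every $1\le M\le d$. We also prove a matching worst-case converse for all filters in two undersampled regimes, one on each side of $K=\sqrt N$.

## II. Background

### A. Sparse approximation

Throughout, $\|\cdot\|$ is the Euclidean norm, and $c,C$ are positive absolute constants that may change from line to line. The operator $H_s$ keeps the $s$ largest entries of a vector in magnitude and zeroes the rest.

Let $\Omega_s$ consist of $0$ and all vectors $q/\|q\|$, where $q\in\mathbb Z^N$ is nonzero and $s$-sparse with $\|q\|_1\le2s$. In particular, $\Omega_1$ consists of $0$ and the signed coordinate vectors. We have

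$$|\Omega_s|\le\binom Ns2^s\binom{3s}s\le\Big(\frac{37N}s\Big)^s,\qquad \max_{\omega\in\Omega_s}\langle\omega,u\rangle\ge\tfrac12\|H_su\|\quad\text{for all }u. \tag{4}$$

For the second bound, let $v=H_su/\|H_su\|$ and $q_i=\operatorname{sign}(v_i)\lceil\sqrt s|v_i|\rceil$. Then $\|q\|_1\le2s$, $\|q\|\le2\sqrt s$ and $\langle q,u\rangle\ge\sqrt s\|H_su\|$.

Our filter uses the principle of greedy approximation, due to Maurey and Jones [2], that a few atoms can remove a proportional share of the error. Searching over $s$-subsets to interpolate between $K^2$ and $K$ samples is known from sparse PCA [3], where the evidence for optimality comes from low-degree polynomials. Our converse is unconditional, but is stated in an oracle model. It combines a hidden-oracle argument in the style of [4] with second-moment techniques related to those of [5], [6].

### B. Earlier guarantees for sparse dynamic filters

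BPDN-DF computes

$$\widehat x_n=\arg\min_x\ \|y_n-\Phi_nx\|^2+\gamma\|x\|_1+\kappa\|x-f_n(\widehat x_{n-1})\|^2. \tag{5}$$

The analysis of [1] was sharpened in [7]. Both assume a restricted isometry property of order at least $K$ at each step, which forces $M\ge K$. The guarantees for streaming soft thresholding [8] and modified-CS [9] have the same kind of requirement. Fewer rows suffice when the increments are much sparser than the state [10], which we do not assume.

The closest results that allow $M<K$ concern more restricted dynamics. Sanandaji, Wakin and Vincent [11] recover a sparse initial state from a batch of measurements, for unitary, scaled unitary and certain symmetric linear dynamics without innovations; see also [12]. For a static signal, Juditsky, Kulunchakov and Tsyntseus [13] obtain linear convergence from streaming measurements with time constant of order $K\log N$. Our treatment of linear dynamics adapts their idea of stages followed by hard thresholding. Recovery through a general Lipschitz map is studied in [14], but that guarantee assumes that a nonconvex problem has been solved to near optimality.

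### C. The model and the shooting filter

An *admissible system* consists of deterministic $L$-Lipschitz maps $f_n$, with $L\ge1$, and deterministic $K$-sparse states obeying (1) with $\|\nu_n\|\le\bar\nu$. For $n\ge1$, the entries of $\Phi_n$ are $\mathcal N(0,1)$ and those of $\epsilon_n$ are $\mathcal N(0,\sigma^2)$, all independent. Some variation of $\Phi_n$ is necessary, since a fixed matrix with $M<K$ cannot identify even a static signal.

A *$Q$-query filter* receives an initial estimate $\widehat x_0$ and forms $\widehat x_n$ from $(\Phi_t,y_t)_{t\le n}$. It learns about the dynamics only by evaluating them. At each step it may make $Q$ adaptively chosen evaluations of any of the maps $f_t$, past or future. It may be randomized, may know $L,\bar\nu,\sigma$, and has unlimited memory and computation. BPDN-DF, ensemble Kalman filters and particle filters all belong to this class. We write $e_n=\widehat x_n-x_n$.

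Our main algorithm, the *shooting filter*, has an integer parameter $1\le s\le K$. Put

$$\theta=10^{-6}\frac sK,\qquad W=\Big\lceil\frac{C_1K\log(eN/s)}M\Big\rceil,\qquad T=W+1,$$

where $C_1$ is a large absolute constant. Time is divided into epochs of $T$ steps, which we label locally as $0,\dots,W$. An epoch begins with a prediction $z$ of its first state. For the first epoch, $z=f_1(\widehat x_0)$.

1. **Set the scale.** Compute $\widehat r=\|y_0-\Phi_0z\|/\sqrt M$ and $\Delta=96\,\theta\sqrt{K/s}\;\widehat r$.
2. **Spawn candidates.** For $\omega\in\Omega_s$, set $P_0^\omega=z+\theta(H_Kz-z)+\Delta\omega$.
3. **Propagate.** Set $P_t^\omega=f_t(P_{t-1}^\omega)$ for $1\le t\le W$. The output during the epoch is $P_t^0$.
4. **Select.** Let $\widehat\omega$ minimize $\widehat\ell(\omega)=\frac1{MW}\sum_{t=1}^W\|y_t-\Phi_tP_t^\omega\|^2$. Begin the next epoch with $z'=f_T(P_W^{\widehat\omega})$.

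For $s=1$, each step takes at most $2N+1$ evaluations and $O(MN^2)$ arithmetic operations.

## III. Convergence of Sparse Dynamic Filtering

The first theorem states what can be achieved.

**Theorem III.1.** *Let $1\le M\le d$ and $Q\ge37N$, and define $D$ by (3). There is a $Q$-query filter, depending only on $N,K,M,Q$ and using $O(QMN)$ operations per step, such that every admissible system with $\log L\le cM/D$ satisfies*

$$\mathbb E\|e_n\|\le C\Big(e^{-cMn/D}\|e_0\|+\frac DM\,\bar\nu+\sigma\Big)\qquad\text{for all }n. \tag{6}$$

*If the maps $f_n$ are linear, the same statement holds with $d$ in place of $D$, for a 2-query filter using $O(MN)$ operations per step.*

The second theorem shows that $D$ cannot be lowered for general Lipschitz dynamics in two regimes.

**Theorem III.2.** *Fix $C_0\ge1$ and $0<\delta<1/2$. There are $c',C'>0$, depending only on $C_0$ and $\delta$, with the following property. Let $Q\ge37N$, and assume either*

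*(a) $K\le N^{1/2-\delta}$, $M\le c'd$ and $\log Q\le c'd$; or*

*(b) $\sqrt{N\log Q}\le K\le c'N$ and $M\le c'K$.*

*Suppose that, for some $L,\tau,G\ge1$, a $Q$-query filter guarantees*

$$\mathbb E\|e_n\|\le C_0\big(e^{-n/\tau}\|e_0\|+G\bar\nu+\sigma\big) \tag{7}$$

*for all $n,\bar\nu,\sigma,\widehat x_0$ and all admissible systems with Lipschitz bound $L$. Then*

$$\min\{\tau,G\}\ge c'D/M.$$

*If also $\min\{\tau,G\}\le Q$, then $\log L\le C'M/D$.*

Within these regimes, the theorems determine the optimal convergence time and innovation gain up to constants. They also determine the largest expansion rate $\log L$ that is compatible with (7) and $\min\{\tau,G\}\le Q$. The main cases are as follows.

| Dynamics | Evaluations per step | Effective dimension | Status |
|---|---|---|---|
| Linear | $2$ | $K\log(eN/K)$ | achievable |
| Lipschitz | $e^{O(d)}$ | $K\log(eN/K)$ | achievable |
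| Lipschitz, regime (a) | polynomial in $N$ | $K^2\log N$ | optimal |
| Lipschitz, regime (a) | $Q$ | $K^2\log^2N/\log Q$ | optimal |
| Lipschitz, regime (b) | $Q$ | $N$ | optimal |

In particular, one measurement per step suffices to track a sparse state under any nonexpansive dynamics, in polynomial time, with steady-state error $O(\bar\nu K^2\log(eN)+\sigma)$. The last row is attained by (5) with $\gamma=0$. In regime (b), therefore, no filter gains more than a constant factor over BPDN-DF with its sparsity penalty removed.

To prove Theorem III.1, we show that some candidate reduces the squared error by a fraction $\theta$, and that the data identify a candidate that is nearly as good. We never need to determine which candidate *started* closest to the state, which may be impossible for nonlinear dynamics. A small average error over the epoch is enough, because it forces a small error at the end.

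We begin with a standard maximal inequality.

**Lemma III.3.** *Let each of $Z_1,\dots,Z_J$ be an average of $m$ independent variables of the form $XY-\mathbb EXY$, where $(X,Y)$ is centered and jointly Gaussian with $\mathbb EX^2\,\mathbb EY^2\le V^2$. If $m\ge16\log(2J)$, then $\mathbb E\max_j|Z_j|\le3V\sqrt{\log(2J)/m}$.*

*Proof.* For unit variances and correlation $\rho$, the product $XY$ has the law of $\frac{1+\rho}2g_1^2-\frac{1-\rho}2g_2^2$, with $g_1,g_2$ independent standard Gaussians. Since $\log\mathbb Ee^{\mu(g_1^2-1)}\le2\mu^2$ for $|\mu|\le1/4$, we get $\log\mathbb Ee^{\lambda Z_j}\le2\lambda^2V^2/m$ for $|\lambda|\le m/(4V)$. Jensen's inequality then gives

$$\mathbb E\max_j|Z_j|\le\frac{\log(2J)}\lambda+\frac{2\lambda V^2}m.$$

Take $\lambda=\sqrt{m\log(2J)}/V$. ∎

Now consider one epoch of the shooting filter, conditioned on the past. Write

$$a=\|z-x_0\|,\qquad \zeta=T\bar\nu,\qquad \Lambda=L^T,$$

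and assume $\Lambda\le e^{\theta/16}$. By (1), any path with $P_t=f_t(P_{t-1})$ satisfies

$$\|P_{t'}-x_{t'}\|\le\Lambda\big(\|P_t-x_t\|+\zeta\big),\qquad0\le t\le t'\le T. \tag{8}$$

Also, $\widehat r^{\,2}$ has the law of $(a^2+\sigma^2)\chi_M^2/M$. The choice of $\theta$ therefore gives

$$\mathbb E\Delta^2\le\frac\theta{100}(a^2+\sigma^2). \tag{9}$$

The next lemma does not require the prediction $z$ to be sparse.

**Lemma III.4.** $\ \mathbb E\min_\omega\|P_0^\omega-x_0\|^2\le\big(1-\frac32\theta+2\theta^2\big)a^2+2\,\mathbb E\Delta^2.$

*Proof.* Put $u=x_0-z$ and $v=x_0-H_Kz$, so that $H_Kz-z=u-v$. Because $x_0$ is $K$-sparse, $\|u-v\|\le a$. Thus $v$ is $2K$-sparse with $\|v\|\le2a$. Choose $\omega$ for $u$ as in (4). Then

$$\begin{aligned}\|P_0^\omega-x_0\|^2&=\|u-\theta(u-v)-\Delta\omega\|^2\\&\le(1-2\theta+2\theta^2)a^2+2\Delta^2+\big[2\theta\langle u,v\rangle-\Delta\|H_su\|\big].\end{aligned}$$

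The bracket is always at most $4\theta a^2$. Moreover,

$$\langle u,v\rangle\le2a\|H_{2K}u\|\le2a\sqrt{2K/s}\,\|H_su\|,$$

so the bracket is nonpositive when $\widehat r\ge a/16$. By the Chernoff bound for $\chi_M^2$, the complementary event has probability at most $(e/256)^{M/2}<1/8$. The expected bracket is therefore at most $\theta a^2/2$. ∎

Define the true loss of a candidate by $\ell(\omega)=\frac1W\sum_{t=1}^W\|P_t^\omega-x_t\|^2$.

**Lemma III.5.** *If $C_1$ is large enough, then*

$$\mathbb E\,\ell(\widehat\omega)\le\mathbb E\min_\omega\ell(\omega)+\mathbb E\Delta^2+\frac\theta{100}(a^2+\zeta^2+\sigma^2).$$

*Proof.* Condition also on the data at local time $0$. This fixes all candidate paths. Put $g_t=P_t^\omega-P_t^0$ and $u_t=x_t-P_t^0$. The Lipschitz property gives $\|g_t\|\le2\Delta$. Since $\|u_0\|\le2a$, (8) gives

$$\|u_t\|\le2(2a+\zeta). \tag{10}$$

For a row $\phi$ of $\Phi_t$ with noise $\epsilon$, the squared residuals of candidates $\omega$ and $0$ differ by

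$$\langle\phi,g_t\rangle\big(\langle\phi,g_t-2u_t\rangle-2\epsilon\big).$$

This product has mean $\|u_t-g_t\|^2-\|u_t\|^2$. Hence Lemma III.3 applies to

$$Z_\omega=\widehat\ell(\omega)-\widehat\ell(0)-\ell(\omega)+\ell(0),$$

with $m=MW$ and $V=C\Delta(\Delta+a+\zeta+\sigma)$. By (4), $\log(2|\Omega_s|)\le5s\log(eN/s)$, so $\log(2|\Omega_s|)/m\le C\theta/C_1$.

Since $\widehat\omega$ minimizes $\widehat\ell$, we have $\ell(\widehat\omega)\le\min\ell+2\max|Z_\omega|$. The conditional mean of the last term is at most

$$C\Delta(\Delta+a+\zeta+\sigma)\sqrt{\theta/C_1}.$$

For large $C_1$, the arithmetic-geometric mean inequality bounds this by $\Delta^2+\frac\theta{100}(a^2+\zeta^2+\sigma^2)$. ∎

We can now relate consecutive epochs. Let $a'=\|z'-x_T\|$. Apply (8) from time $0$ to every candidate, and then apply it to the selected candidate from the time in $\{1,\dots,W\}$ at which its error is smallest. This gives

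$$\sqrt{\ell(\omega)}\le\Lambda\big(\|P_0^\omega-x_0\|+\zeta\big),\qquad a'\le\Lambda\big(\sqrt{\ell(\widehat\omega)}+\zeta\big).$$

Square both inequalities using $(b+\zeta)^2\le(1+\theta/8)b^2+9\zeta^2/\theta$, and note that $\Lambda^4(1+\theta/8)^2\le e^{\theta/2}$. Lemmas III.4 and III.5 and (9) yield

$$\begin{aligned}\mathbb Ea'^2&\le e^{\theta/2}\Big[\big(1-\tfrac32\theta+2\theta^2\big)a^2+\tfrac{4\theta}{100}(a^2+\sigma^2)\Big]+\frac{C\zeta^2}\theta\\&\le e^{-\theta/2}a^2+\theta\sigma^2+\frac{C\zeta^2}\theta.\end{aligned}$$

The prediction error $a_j$ at the start of epoch $j$ therefore satisfies

$$\mathbb Ea_j^2\le e^{-j\theta/2}a_0^2+C\big(\sigma^2+\zeta^2/\theta^2\big),\qquad a_0\le2\|e_0\|+\bar\nu.$$

Within each epoch, (10) bounds the output error. Since $M\le d$, we have $T/\theta\le CD_s/M$, where

$$D_s=\frac{K^2}s\log\frac{eN}s.$$

The assumption on $\Lambda$ thus holds when $\log L\le cM/D_s$, and we obtain (6) with $D_s$ in place of $D$.

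**Dimension $N$.** Take $\gamma=0$ and $\kappa=N$ in (5). With $w=f_n(\widehat x_{n-1})-x_n$ and $S=\Phi_n^T(\Phi_n\Phi_n^T+NI)^{-1}$, the error is

$$e_n=(I-S\Phi_n)w+S\epsilon_n.$$

Let $\lambda_i$ be the eigenvalues of $\Phi_n\Phi_n^T$. They satisfy $\mathbb E\sum\lambda_i=MN$ and $\mathbb E\sum\lambda_i^2=MN(M+N+1)$. By Cauchy–Schwarz and $M\le d\le N$,

$$\mathbb E\operatorname{tr}(S\Phi_n)=\mathbb E\sum_i\frac{\lambda_i}{\lambda_i+N}\ge\frac{MN}{2N+M+1}\ge\frac M4.$$

Put $\mu=M/(4N)$. Rotation invariance gives $\mathbb E\,S\Phi_n\succeq\mu I$. We also have $0\preceq S\Phi_n\preceq I$ and $\|S\|_F^2=\sum\lambda_i/(\lambda_i+N)^2\le\mu$. For $\log L\le\mu/8$, it follows that

$$\begin{aligned}\mathbb E\|e_n\|^2&\le(1-\mu)\,\mathbb E(L\|e_{n-1}\|+\bar\nu)^2+\mu\sigma^2\\&\le e^{-\mu/2}\,\mathbb E\|e_{n-1}\|^2+5\bar\nu^2/\mu+\mu\sigma^2.\end{aligned}$$

This gives (6) with $N$ in place of $D$.

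**Choice of $s$.** Let $s\le K$ be the largest integer with $(37N/s)^s\le Q$, and use whichever of the two filters has the smaller dimension. It suffices to show $\min\{N,D_s\}\le CD$.

If $s=K$, then $D_s=d$. Otherwise, maximality gives $\log Q\le8s\log(eN/s)$, and there are two cases.

- If $s\ge K^2/N$, then $\log(eN/s)\le2\log(eN/K)$, so $D_s\le32d^2/\log Q$.
- If $s<K^2/N$, monotonicity of $s\log(eN/s)$ gives $\log Q\le16(K^2/N)\log(eN/K)$, so $N\le16d^2/\log Q$.

This proves the first part of Theorem III.1.

**Linear dynamics.** Let $f_t(x)=F_tx$. Use epochs of $W=\lceil C_2d/M\rceil$ steps, and put $m=MW$ and $\zeta=W\bar\nu$. The hypothesis on $L$ ensures $L^W\le2$. Starting from an estimate $z_0$ with error $a$ and from $g_0=0$, compute

$$z_t=F_tz_{t-1},\qquad g_t=F_tg_{t-1}+\tfrac1m\Phi_t^T(y_t-\Phi_tz_t).$$

Output $z_t$, and start the next epoch from $H_Kb$, where $b=z_W+g_W$.

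Write $u_t=x_t-z_t$ and $U_t=F_W\cdots F_{t+1}$. Then $\|u_t\|\le2(a+\zeta)$ and $\|U_tu_t-u_W\|\le2\zeta$. Since $\mathbb Eg_W=\frac1W\sum_tU_tu_t$, we get $\|\mathbb Eg_W-u_W\|\le2\zeta$.

On the union of the supports of $H_Kb$ and $x_W$, the vector $H_Kb$ is at least as close to $b$ as $x_W$ is. Together with (4), this gives

$$\|H_Kb-x_W\|\le2\|H_{2K}(g_W-u_W)\|\le4\zeta+4\sqrt2\max_{\omega\in\Omega_K}\langle\omega,g_W-\mathbb Eg_W\rangle.$$

Each $\langle\omega,g_W\rangle$ is an average of $m$ independent products $\langle\phi,U_t^T\omega\rangle(\langle\phi,u_t\rangle+\epsilon)$. Apply Lemma III.3 with $V=C(a+\zeta+\sigma)$ and $\log(2|\Omega_K|)\le5d$. For large $C_2$,

$$\mathbb E\|H_Kb-x_W\|\le a/2+C(\zeta+\sigma).$$

Iterating gives (6) with $d$ in place of $D$, and completes the proof of Theorem III.1. ∎

## IV. Limits on Convergence

Theorem III.2 follows from a lower bound that, like (6), has a transient term and an innovation term.

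**Proposition IV.1.** *Let $n\ge1$, $A\ge2$, $\sigma>0$ and $0\le R\le A\sigma$. Put*

$$k=\log(12Qn^2),\qquad h=\log\Big(2+\frac{Nk}{K^2}\Big),\qquad D_-=\frac{K^2h^2}{k+K^2/N}.$$

*Assume $k+K^2/N\le Kh/164$ and $10M\log A\le Kh$. For every $Q$-query filter started at $\widehat x_0=0$, there is an admissible system with $\|x_0\|\le R$ and*

$$\mathbb E\|e_n\|\ge\frac18\min\Big\{A\sigma,\ \beta^nR+\bar\nu\sum_{j=0}^{n-1}\beta^j\Big\},\qquad\beta=L\exp\Big(-\frac{CM\log A}{D_-}\Big).$$

The hard system holds a random sparse direction for slightly too short a time for it to be estimated. It then moves to a new direction, through a map that vanishes at every point that is nearly uncorrelated with the old one. We first bound the correlation that a filter can achieve.

Let $p$ be the smallest even integer with $p\ge k+K^2/N$, so that $p\le2(k+K^2/N)$. In this section, set

$$\eta=\frac{41p}{Kh}\le\frac12,\qquad W=\Big\lfloor\frac{Kh}{10M\log A}\Big\rfloor\ge1.$$

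Fix $K$ disjoint blocks of $B=\lfloor N/K\rfloor$ coordinates. Draw a unit vector $\xi$ by choosing, independently in each block, one uniform coordinate and a uniform value $\pm1/\sqrt K$ for it.

**Lemma IV.2.** *Let $Y$ consist of at most $MW$ pairs $(\phi_i,y_i)$ with $y_i=r_i\langle\phi_i,\xi\rangle+\epsilon_i$. Here $\phi_i\sim\mathcal N(0,I)$, $\epsilon_i\sim\mathcal N(0,\sigma^2)$ and $\xi$ are independent, and the $r_i\in[0,2A\sigma]$ are deterministic. Every measurable $u(Y)$ with $\|u\|\le1$ satisfies*

$$\mathbb P\big(\langle u,\xi\rangle^2\ge\eta\big)\le\sqrt2\,e^{-k}.$$

*Proof.* Let $\mathbb P_0$ be the law under which all the $\phi_i$ and $y_i$ are independent, with unchanged marginals. Let $\mathcal L_\xi(Y)$ be the likelihood ratio of the data given $\xi$ with respect to $\mathbb P_0$. Put $\rho_i^2=r_i^2/(r_i^2+\sigma^2)$. By Mehler's formula, the $i$th factor of $\mathcal L_\xi$ is

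$$\sum_{l\ge0}\rho_i^l\,\psi_l\Big(\frac{y_i}{\sqrt{r_i^2+\sigma^2}}\Big)\psi_l(\langle\phi_i,\xi\rangle),$$

where the $\psi_l$ are the orthonormal Hermite polynomials.

Let $\xi'$ be an independent copy of $\xi$, and write $q=\langle\xi,\xi'\rangle$. Using $\mathbb E_\phi\,\psi_l(\langle\phi,\xi\rangle)\psi_l(\langle\phi,\xi'\rangle)=q^l$, we obtain

$$\mathbb E_0\,\mathcal L_\xi\mathcal L_{\xi'}=\prod_i\frac1{1-\rho_i^2q}\le(1+4A^2)^{MW|q|}\le e^{Kh|q|/2}.$$

The first inequality is trivial for $q\le0$, and follows from convexity of $-\log(1-\rho_i^2q)$ on $[0,1]$ otherwise. The second uses $1+4A^2\le A^5$.

Since $\|u^{\otimes p}\|\le1$, Cauchy–Schwarz gives

$$\mathbb E\langle u,\xi\rangle^p=\mathbb E_0\big\langle u^{\otimes p},\mathbb E_\xi[\mathcal L_\xi\,\xi^{\otimes p}]\big\rangle\le\Big(\mathbb E_0\big\|\mathbb E_\xi[\mathcal L_\xi\,\xi^{\otimes p}]\big\|^2\Big)^{1/2}\le\Big(\mathbb E\,q^pe^{Kh|q|/2}\Big)^{1/2}.$$

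Independence of the blocks, $B\ge N/(2K)$ and $\cosh h-1\le e^h/2$ imply

$$\mathbb Ee^{Kh|q|}\le2\Big(1+\frac{\cosh h-1}B\Big)^K\le2e^{k+2K^2/N}\le2e^{2p}.$$

Finally, $q^p\le(2p/(eKh))^pe^{Kh|q|/2}$. Hence $\mathbb E\langle u,\xi\rangle^p\le\sqrt2\,(2ep/(Kh))^{p/2}$. By Markov's inequality, the probability in the lemma is at most $\sqrt2\,(2e/41)^{p/2}\le\sqrt2\,e^{-p}\le\sqrt2\,e^{-k}$. ∎

**Proof of Proposition IV.1.** Draw independent copies $\xi_0,\xi_1,\dots$ of $\xi$. Call $t\ge1$ a *switching time* if $W$ divides $t$. Define deterministic amplitudes by $r_0=R$ and

$$r_t=\begin{cases}(1-\eta)Lr_{t-1}+\bar\nu&\text{at switching times,}\\ Lr_{t-1}+\bar\nu&\text{otherwise.}\end{cases}$$

The state is $x_t=r_t\xi_{\lfloor t/W\rfloor}$. At non-switching times, let $f_t(z)=Lz$. At $t=jW$, let

$$f_t(z)=L\big((1-\eta)r_{t-1}-\|z-x_{t-1}\|\big)_+\,\xi_j. \tag{11}$$

Every map is $L$-Lipschitz, and (1) holds with $\nu_t=\bar\nu\,\xi_{\lfloor t/W\rfloor}$. Each realization is therefore admissible.

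*Amplitudes.* Put $\beta_0=L(1-\eta)^{1/W}$ and $b_t=\beta_0^tR+\bar\nu\sum_{j<t}\beta_0^j$. Any $j$ consecutive times contain between $j/W-1$ and $j/W+1$ switching times. Since $\eta\le1/2$, this gives $b_t/2\le r_t\le2b_t$. Also $\beta_0\ge Le^{-2\eta/W}\ge\beta$ for a suitable $C$.

If $b_n>A\sigma$, multiply $R$ and $\bar\nu$ in the construction by $A\sigma/b_n$. The sequence $b_t$ is monotone, so in either case

$$r_t\le2A\sigma\quad(t\le n),\qquad r_n\ge\frac12\min\Big\{A\sigma,\ \beta^nR+\bar\nu\sum_{j<n}\beta^j\Big\}, \tag{12}$$

where $R$ and $\bar\nu$ denote the original values.

*Queries.* Consider a *blank run* of the filter up to time $n$. It receives the true measurements, but every query to a map (11) is answered by $0$. This run produces at most $Qn+1$ vectors of interest: its query points and its final output. Normalize those that are nonzero.

Fix $j$. The blank run depends on $\xi_j$ only through the at most $MW$ measurements taken while $\lfloor t/W\rfloor=j$. Its other inputs are independent of these measurements and of $\xi_j$. After conditioning on those other inputs, Lemma IV.2 applies to each normalized vector.

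Take a union bound over the vectors and over $0\le j\le n$. With probability at least

$$1-4Qn^2\sqrt2\,e^{-k}\ge\tfrac12,$$

every normalized vector has squared inner product less than $\eta$ with every such $\xi_j$. On this event, each query point or final output $z$ satisfies

$$\|z-r\xi_j\|\ge r\sqrt{1-\eta}\ge(1-\eta)r\qquad\text{for all }r\ge0,\ j\le n.$$

The maps after time $n$ play no role, so we may replace them by the identity and freeze the state there. All answers in the blank run are then correct by (11). By induction over the queries, the true run coincides with the blank run on this event, and its final error is at least $r_n/2$.

Thus $\mathbb E\|e_n\|\ge r_n/4$ on average over the $\xi_j$, and hence for some fixed choice of them. Now apply (12). ∎

**Proof of Theorem III.2.** Let $\tau_0=\min\{\tau,G\}$. If $\tau_0>Q$, then $\tau_0>N\ge D/M$ and there is nothing more to prove. Otherwise, take

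$$\sigma=1,\qquad A=50C_0,\qquad n=\lceil A\tau_0\rceil.$$

Then $k\le C''\log Q$, where $C''$ depends only on $C_0$. We check the two regimes.

- In (a), $h\ge2\delta\log N$, so $Kh\ge\delta d/2$. Also $K^2/N\le k$. Hence $D_-\ge\delta^2d^2/(8k)$, while $D\le2d^2/\log Q$.
- In (b), $h\ge\log2$ and $k\le C''K^2/N$. Hence $D_-\ge N(\log2)^2/(1+C'')$.

In both regimes, the hypotheses of Proposition IV.1 hold for small $c'$, and $D/D_-$ is bounded in terms of $C_0$ and $\delta$.

Suppose that $\beta^n\ge1/e$. If $\tau_0=G$, take $R=0$ and $\bar\nu=1/G$. Otherwise, take $R=A$ and $\bar\nu=0$. In either case (7) gives $\mathbb E\|e_n\|\le2C_0$, whereas the proposition gives $\mathbb E\|e_n\|\ge A/(8e)>2C_0$. This contradiction shows $\beta^n<1/e$, that is,

$$\log L+\frac1n<\frac{CM\log A}{D_-}.$$

Since $\log L\ge0$ and $n\le2A\tau_0$, both conclusions follow. ∎

**Between the regimes.** Suppose only that $M\le c'K$, $\log Q\le c'K$ and $K\le c'N$. Using $h\ge\log2$, the same proof gives the conclusions with $\min\{N,K^2/\log Q\}$ in place of $D$. This is within a factor $2\log^2(eN/K)$ of $D$.

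**Time-invariant dynamics.** The model of [1] has a single map $f$. The converse extends to that model at the cost of one coordinate, which acts as a clock.

Run the construction with $L'=2^{-1/n}L$ in place of $L$. The proof of the proposition does not use $L\ge1$, and the bound loses at most a factor of two. Replace the maps $L'z$ by $L'\Pi z$, where $\Pi$ projects onto the ball of radius $2A\sigma$. Then $f_1,\dots,f_n$ are uniformly bounded.

Let $\alpha_t=2^{n-t}\Gamma$, and let $\chi_1,\dots,\chi_n$ be the piecewise linear partition of unity on $\mathbb R$ with $\chi_t(\alpha_{t-1})=1$. Define

$$f(\alpha,z)=\Big(\frac\alpha2,\ \sum_{t=1}^n\chi_t(\alpha)f_t(z)\Big).$$

The second component is $L'$-Lipschitz in $z$, and its Lipschitz constant in $\alpha$ tends to zero as $\Gamma\to\infty$. Since $\max\{1/2,L'\}<L$, the map $f$ is $L$-Lipschitz for large $\Gamma$.

Up to time $n$, the states $(\alpha_t,x_t)$ follow $f$ with the same innovations. The clock is known, so its contribution to the measurements can be simulated. Each query to $f$ needs at most two queries to the $f_t$. Proposition IV.1 therefore holds over this horizon for time-invariant systems of dimension $N+1$ and sparsity $K+1$, started with the correct clock value, with $2Q$ in the definition of $k$ and $1/16$ in place of $1/8$.

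## V. Conclusions

Under fresh Gaussian measurements and sufficiently mild expansion, sparsity and a Lipschitz dynamics model together permit tracking from one measurement per step. In the two regimes of Theorem III.2, the best worst-case performance of a filter that evaluates the model $Q$ times per step is governed by $\min\{N,\,d+d^2/\log Q\}$. For $K\le N^{1/2-\delta}$, restricting the filter to polynomially many evaluations costs a factor of order $K$, a cost that linear dynamics do not incur.

The results have several limits. A gap of order at most $\log^2(eN/K)$ remains between the two regimes, and we have not optimized constants. The converse is sharp when the noise is within a constant factor of the error. It weakens logarithmically as the noise decreases and does not cover $\sigma=0$. It also concerns worst-case maps that are accessed only through evaluations. A natural next question is which nonlinear dynamics with known structure admit the dimension $K\log(eN/K)$ in polynomial time.

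## References

[1] A. S. Charles and C. J. Rozell, "Convergence of basis pursuit de-noising with dynamic filtering," *Proc. IEEE GlobalSIP*, 2014.

[2] L. K. Jones, "A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training," *Annals of Statistics*, vol. 20, 1992.

[3] Y. Ding, D. Kunisky, A. S. Wein, and A. S. Bandeira, "Subexponential-time algorithms for sparse PCA," arXiv:1907.11635.

[4] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[5] J. Banks, C. Moore, R. Vershynin, N. Verzelen, and J. Xu, "Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization," *IEEE Transactions on Information Theory*, vol. 64, 2018.

[6] G. Reeves, J. Xu, and I. Zadik, "The all-or-nothing phenomenon in sparse linear regression," arXiv:1903.05046.

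[7] A. S. Charles, A. Balavoine, and C. J. Rozell, "Dynamic filtering of time-varying sparse signals via $\ell_1$ minimization," arXiv:1507.06145.

[8] A. Balavoine, C. J. Rozell, and J. Romberg, "Discrete and continuous-time soft-thresholding with dynamic inputs," arXiv:1405.1361.

[9] N. Vaswani and J. Zhan, "Recursive recovery of sparse signal sequences from compressive measurements: A review," arXiv:1602.04518.

[10] D. Ba, B. Babadi, P. Purdon, and E. Brown, "Exact and stable recovery of sequences of signals with sparse increments via differential $\ell_1$-minimization," *Proc. NIPS*, 2012.

[11] B. M. Sanandaji, M. B. Wakin, and T. L. Vincent, "Technical report: Observability with random observations," arXiv:1211.4077.

[12] W. Dai and S. Yüksel, "Technical report: Observability of a linear system under sparsity constraints," arXiv:1204.3097.

[13] A. Juditsky, A. Kulunchakov, and H. Tsyntseus, "Sparse recovery by reduced variance stochastic approximation," arXiv:2006.06365.

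[14] A. Bora, A. Jalal, E. Price, and A. G. Dimakis, "Compressed sensing using generative models," *Proc. ICML*, 2017.
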